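# Removing Temporal and Spatial Correlation from Client Participation in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many guarantees for federated learning (FL) assume that clients are sampled independently, whereas real devices come and go in correlated patterns. Rodio et al. model availability as a Markov chain and weaken its correlation by excluding clients. We ask how much participation must be given up to remove the correlation altogether, so that the clients actually used are exactly independent across rounds and across clients. We answer this question for positively correlated availability. The closure of the set of achievable sampling intensities is a polymatroid. The capacity of a group of clients is the exponential rate at which long outages of the whole group become unlikely. Every interior point is achieved by a selection rule with bounded delay. Without delay, the server can always serve half of the demand that it could serve with delay, and sometimes little more than a fraction $1-1/e$. We also obtain the exact trade-off between sampling rate and sampling bias under spatial correlation. The analysis extends the stochastic domination criterion of Liggett and Steif to measures without any symmetry.

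## I. Introduction

Federated learning trains a shared model on data that remain on users' devices [2]. In each round, a server chooses some clients, collects their updates, and aggregates them. A common assumption is that each client is chosen by an independent coin toss. This assumption simplifies convergence proofs and underlies the usual privacy accounting for FL [3].

In practice, the server can only choose among the clients that are available. Availability is correlated in time, because a device that is offline tends to stay offline. It is also correlated in space, because devices share networks, power sources, and habits.

Rodio et al. [1] describe both effects by a Markov chain and bound the convergence error in terms of its spectrum. They observe that ignoring a client changes the chain that matters for training. Their Guideline B therefore recommends excluding the most correlated clients. This guideline is derived for mutually independent clients, and they leave the spatially correlated case open.

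Their observation suggests a further question. A server may ignore a client in some rounds and use it in others. *Can it do so in such a way that no correlation is left, and how often can it then use each client?* When it can, results proved for independent sampling apply to the correlated system.

We answer this question when availability is positively correlated, in the sense of Assumption 2 below. Our analysis (i) determines the achievable sampling rates through one eigenvalue inequality per group of clients; (ii) bounds the loss incurred when selection cannot be postponed; and (iii) identifies the groups that must be under-represented as the sampling rate grows.

Section II states the problem and reviews earlier work. Section III presents the results, and Section IV the selection rule. Section V evaluates the results on three models. Sections VI and VII discuss limitations and conclude. Proofs are in the Appendix.

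## II. Background and Related Works

Let $\mathcal K=\{1,\dots,N\}$ be the set of clients. The server wants to minimize $\sum_k\alpha_kF_k$, where $F_k$ is the loss of client $k$ and the probability vector $\alpha$ is the *target importance*. Let $A_t\subseteq\mathcal K$ be the set of clients available in round $t$. For a vector $x$ and a set $S$, we write $x(S)=\sum_{k\in S}x_k$.

A *selection rule with delay $B$* chooses cohorts $C_t\subseteq A_t$, $t\ge1$. The cohort $C_t$ may depend on $A_0,\dots,A_{t+B}$ and on independent randomness. The rule *achieves* $x\in[0,\infty)^N$ if the events $\{k\in C_t\}$, over all $k$ and $t$, are mutually independent and

$$\mathbb P(k\in C_t)=\rho_k:=1-e^{-x_k}.$$

We call $x_k$ the *intensity* of client $k$.

For $B=0$, an FL algorithm run on these cohorts has exactly the law that it has under independent sampling. For $B>0$, the server buffers the updates of round $t$ and applies those of $C_t$ after $B$ further rounds. The law is then that of independent sampling with a fixed update delay.

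Earlier FL work adapts training to the participation process. It does so through aggregation weights [1], [6], or through modified updates [5], [7]. Reference [4] selects among available clients to control their long-run frequencies, which does not make the cohorts independent. Reference [8] replaces server-side sampling by random client check-ins to obtain privacy amplification.

If the whole trajectory is known in advance, our question becomes whether the availability process stochastically dominates a product measure [9]. General sufficient conditions are given in [10]. The closest work is by Liggett and Steif [11]. They show that domination is decided by the probabilities of all-zero patterns for translation-invariant downward FKG measures on $\mathbb Z^d$, for finite exchangeable FKG measures, and for certain chains on regular trees. Broman [12] computes the threshold for one process modulated by a hidden two-state chain. Ray and Spinka [13] prove high-density domination for Ising models on nonamenable graphs.

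The exact criteria in [11], [12] concern one common density and rely on symmetry. Heterogeneous clients have no such symmetry, and their sampling rates compete with each other. To our knowledge, neither the general criterion of Theorem 1 nor the region of Theorem 2 was known.

We use several ideas from the literature. Sequential comparison with the all-zero history is the method of [11], and independent dilution before such a comparison appears in [10], [13]. Lemma 4 is an analogue of rate splitting for multiple-access channels [14], and its proof uses tight sets as in the marriage theorem [15]. The example for Theorem 3(iv) is modeled on extremal examples in optimal stopping [16].

## III. Analysis

### A. Main assumptions

**Assumption 1.** The process $(A_t)_{t\in\mathbb Z}$ is a stationary irreducible Markov chain on a family of subsets of $\mathcal K$. Its transition matrix $P$ and stationary law $\pi$ are known. Each availability $\pi_k:=\mathbb P(k\in A_t)$ lies in $(0,1)$.

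A hidden common cause, such as a gateway, can be represented by an auxiliary client of intensity zero.

A random binary vector $\eta$ is *associated* if any two increasing functions of $\eta$ have nonnegative covariance. It is *downward FKG* [11] if, for every index set $T$, it is associated conditionally on $\eta_T=0$.

**Assumption 2 (Positive correlation).** Every finite family of the indicators $\mathbf 1\{k\in A_t\}$ is downward FKG.

By the FKG inequality [17], this holds whenever the path probabilities satisfy the lattice condition $\mu(\xi\vee\xi')\mu(\xi\wedge\xi')\ge\mu(\xi)\mu(\xi')$. Examples include ferromagnetic Ising interactions, and the independent and clustered two-state models of [1] with nonnegative eigenvalues. Section V gives further examples.

Association implies that $\pi(\emptyset)>0$ and $P(\emptyset,\emptyset)>0$. We set $c:=\ln(1/\pi(\emptyset))$.

Let $P_S$ be the submatrix of $P$ on the states disjoint from $S$, and let $r(\cdot)$ denote the spectral radius. The *outage exponent* of the group $S$ is

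$$h(S):=-\ln r(P_S)=-\lim_{n\to\infty}\frac1n\ln\mathbb P(A_t\cap S=\emptyset\text{ for }1\le t\le n).\tag{1}$$

It is finite, and irreducibility makes it positive for $S\neq\emptyset$. For a set function $f$, define

$$\mathcal X(f):=\{x\ge0:\ x(S)\le f(S)\text{ for all }S\subseteq\mathcal K\}.$$

### B. Main theorems

The first result (proof in Appendix B) involves no dynamics.

**Theorem 1 (Domination without symmetry).** *Let $(\eta_i)_{i\in I}$ be a finite downward FKG vector with $\mathbb P(\eta=0)>0$, and let $\rho\in[0,1)^I$. One can couple $\eta$ with independent variables $Y_i\sim\mathrm{Bernoulli}(\rho_i)$ so that $Y\le\eta$ if and only if*

$$\mathbb P(\eta_T=0)\le\prod_{i\in T}(1-\rho_i)\qquad\text{for every }T\subseteq I.\tag{2}$$

In general, domination requires an inequality for every decreasing event. Theorem 1 says that the all-zero events suffice. The next result (proof in Appendix C) shows that, for a Markov chain, it suffices to test long outages of fixed groups. It also shows that a bounded delay can replace knowledge of the whole trajectory.

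**Theorem 2 (The achievable region).** *Let Assumptions 1–2 hold.*

*(i) The function $h$ is nondecreasing and submodular, with $h(\emptyset)=0$. Hence $\mathcal X(h)$ is a polymatroid.*

*(ii) Every achievable $x$ belongs to $\mathcal X(h)$, even if the rule sees the entire trajectory.*

*(iii) If $x\ge0$, $\delta>0$, and $x(S)+\delta|S|\le h(S)$ for all $S$, then $x$ is achievable with delay at most $2(N-1)\lceil Nc/\delta\rceil$.*

*Thus $\mathcal X(h)$ is the closure of the set of intensities achievable with bounded delay.*

Necessity has a simple reason. The server cannot use a group during an outage, so independent sampling must skip that group for long periods at least as often as outages occur. Part (iii) shows that there is no other obstruction.

We next consider rules that decide immediately. Define

$$h_1(S):=-\ln\mathbb P(A_1\cap S=\emptyset\mid A_0=\emptyset).$$

For a demand $x\ge0$, let $V(x):=\max\{z(\mathcal K):z\in\mathcal X(h),\ z\le x\}$. By Theorem 2, this is the supremum of the demand that delayed rules can serve.

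**Theorem 3 (Selection without delay).** *Let Assumptions 1–2 hold, and consider rules with $B=0$.*

*(i) Every $x\in\mathcal X(h_1)$ is achieved by a rule that reads only $A_{t-1}$ and $A_t$.*

*(ii) For every group $S$, some achievable $y$ supported on $S$ has $y(S)=h(S)$.*

*(iii) For every demand $x$, some achievable $y\le x$ has $y(\mathcal K)\ge V(x)/2$.*

*(iv) For every $\varepsilon>0$, there are a chain satisfying both assumptions and a demand $x\neq0$ such that every achievable $y\le x$ has $y(\mathcal K)\le(1-1/e+\varepsilon)V(x)$.*

Theorem 3 (proof in Appendix D) explains what delay is needed for. The full capacity of any one group can be used immediately. Delay lets the server choose how that capacity is divided among its members.

### C. Minimizing the sampling bias

Suppose that $x$ is achieved, and let $R=x(\mathcal K)$. Give each selected client a multiplicity drawn from the Poisson$(x_k)$ law conditioned to be positive. Each round then consists of a Poisson$(R)$ number of independent draws from $p=x/R$.

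If all draws receive the same weight, $p$ is the *biased importance* of [1]. Theorem 3 of that paper controls the resulting error through the total variation distance $d_{TV}(\alpha,p)$. We can minimize this distance exactly (proof in Appendix E). Auxiliary clients, if any, are omitted from $\mathcal K$ here.

**Theorem 4 (Rate versus bias).** *Under Assumptions 1–2, for $0<R\le h(\mathcal K)$,*

$$\min_{x\in\mathcal X(h),\ x(\mathcal K)=R}d_{TV}(\alpha,x/R)=\max_{S\subseteq\mathcal K}\Big\{\alpha(S)-\frac{h(S)}R\Big\}.\tag{3}$$

*The right-hand side has a largest maximizer $S_R$, which is nondecreasing in $R$. Every minimizer $x$ has $x(S_R)=h(S_R)$, and $x_k\ge R\alpha_k$ for $k\notin S_R$.*

In particular, the supremum of the unbiased sampling rates is

$$R^*=\min_{S:\,\alpha(S)>0}\frac{h(S)}{\alpha(S)}.$$

The set $S_R$ is found by submodular minimization, using polynomially many evaluations of $h$ [19]. This gives a guideline that covers spatial correlation.

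*Guideline: to sample independently at rate $R$ with the least bias, use the bottleneck group $S_R$ at its full capacity $h(S_R)$, and give every other client at least its target share.*

## IV. Proposed Algorithm

### A. Core steps

The selection rule, `Thin-Fed`, uses a list of *probes* $(k_v,d_v)$, $v=1,\dots,m$. Probe $v$ succeeds in round $t$ if client $k_v$ is available and a fresh coin of bias $d_v$ lands heads. Its outcome is denoted by $Z_{t,v}\in\{0,1\}$. A client may have several probes.

**Algorithm 1: `Thin-Fed`**

*Input:* probes $(k_v,d_v)$, acceptance levels $\sigma_v$, and a lag $L\ge0$. All cohorts are initially empty.

In each round $n=1,2,\dots$:

1. Observe $A_n$ and generate $Z_{n,1},\dots,Z_{n,m}$.
2. For $v=1,\dots,m$, set $t=n-(v-1)L$. If $t\ge1$:
   - Compute the conditional probability $\hat p$ that $Z_{t,v}=1$, given only the probe outcomes examined so far.
   - Examine $Z_{t,v}$. If it equals $1$, add $k_v$ to $C_t$ with probability $\sigma_v/\hat p$.
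3. Release $C_{n-(m-1)L}$ if its index is positive.

The parameters must ensure that $\hat p\ge\sigma_v$ after every history. Each probe is then accepted with probability $\sigma_v$, independently of all the others.

### B. Parameters

For Theorem 2, at most $2N-1$ probes are needed. Their order and biases come from Lemma 4, and the lag is $\lceil Nc/\delta\rceil$. For Theorem 3(ii)–(iii), the lag is zero and each client has one probe. Appendix D specifies the biases.

### C. Computation and communication cost

The probabilities $\hat p$ are hidden Markov filtering or smoothing probabilities. Their cost is polynomial in $N$, the delay, and the number of states of the chain. The number of states can be exponential in $N$.

With $L=0$, only the selected clients need to train. With $L>0$, every client with a successful probe sends an update, and some of these updates are later discarded.

## V. Evaluation on Examples

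All values in this section are obtained analytically.

*a) Independent clients.* Let client $k$ follow a two-state chain with second eigenvalue $\lambda_k\ge0$. It wakes up with probability $a_k=\pi_k(1-\lambda_k)$. Then $h(S)=h_1(S)=-\sum_{k\in S}\ln(1-a_k)$, and the region reduces to

$$\rho_k\le\pi_k(1-\lambda_k).$$

This special case also follows from [11]. It merges the availability and correlation criteria of [1] into one index. For the four client classes simulated in [1], with weak correlation rounded to zero, the largest values of $\rho_k$ are:

| | $\lambda_k=0$ | $\lambda_k=0.9$ |
|---|---|---|
| $\pi_k=0.9$ | $0.90$ | $0.09$ |
| $\pi_k=0.1$ | $0.10$ | $0.01$ |

*b) Shared access points.* Let access points follow independent chains of the same kind, with wake-up probabilities $a_j$. A client is available when at least one of its access points is up. Conditioning on absent clients only forces some access points to be down, so Assumption 2 holds. If $J(S)$ is the set of access points serving $S$, then

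$$h(S)=h_1(S)=-\sum_{j\in J(S)}\ln(1-a_j).$$

The whole region is therefore achievable without delay.

With $N$ clients on one access point, the largest common sampling probability is $1-(1-a)^{1/N}$. With a separate, identical access point for each client, it is $a$. The two systems have the same $\pi_k$, the same $\lambda_k$, and the same second eigenvalue of $P$, but their total capacities differ by a factor $N$.

*c) A gateway with dropouts.* A gateway comes up with probability $a$ and goes down with probability $b$, where $a+b\le1$. While it is up, client $k$ is present independently with probability $\omega_k$. Assumption 2 follows from Lemma 2. With $\gamma_S=\prod_{k\in S}(1-\omega_k)$,

$$e^{-h(S)}=\tfrac12\Big[1-a+(1-b)\gamma_S+\sqrt{\big(1-a-(1-b)\gamma_S\big)^2+4ab\gamma_S}\Big].$$

The case of one client is covered by [12]. Theorem 2 gives the region for any number of heterogeneous clients. However many there are, their total capacity is at most $-\ln(1-a)$.

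## VI. Discussion

### A. The role of positive correlation

Assumption 2 cannot simply be dropped. Let the $A_t$ be independent and uniform on $\{\emptyset,\{1\},\{2\}\}$. Then $\mathcal X(h)$ contains positive vectors. None is achievable, because independent sampling would sometimes select both clients. For such chains only the necessary condition of Theorem 2(ii) is asserted.

### B. Scope of the guarantee

Our results concern the exact emulation of independent sampling when $P$ is known. They do not say that discarding updates is the fastest way to train. Privacy guarantees transfer for an observer who sees the trained models but has no side information about availability.

We have not optimized the delay in Theorem 2. The best constant in Theorem 3(iii) lies between $1/2$ and $1-1/e$, and we do not determine it.

### C. Beyond client availability

By compactness, Theorem 1 extends to countable index sets, with (2) required for finite $T$. The largest homogeneous density dominated by a downward FKG measure is therefore

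$$1-\sup_{0<|T|<\infty}\mathbb P(\eta_T=0)^{1/|T|}.$$

This formula applies, for instance, to the plus state of the ferromagnetic Ising model on any locally finite graph.

## VII. Conclusion

Under positively correlated Markov availability, a server can make participation exactly independent by ignoring clients in selected rounds. The achievable intensities are determined by the outage exponents of groups of clients. These exponents also give the least sampling bias at each rate and identify the groups responsible for it. Deciding without delay loses at most half of the demand that could otherwise be served.

## Appendix

### A. Key lemmas

In Lemmas 1 and 2, $\eta$ is a finite downward FKG vector with $\mathbb P(\eta=0)>0$.

**Lemma 1 (Zeros are the worst history).** *Let $E$ be a decreasing event, $T\subseteq T'$, and $\mathbb P(\eta_T=\xi)>0$. Then*

$$\mathbb P(E\mid\eta_T=\xi)\le\mathbb P(E\mid\eta_{T'}=0).$$

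*Proof.* Let $T_0$ be the set of zeros of $\xi$. Conditionally on $\eta_{T_0}=0$, the vector is associated. Further conditioning on the increasing event $\{\eta_{T\setminus T_0}=1\}$ cannot raise the probability of $E$. Conditioning instead on the decreasing event $\{\eta_{T'}=0\}$ cannot lower it. ∎

**Lemma 2 (Probes preserve positive correlation).** *Let $Z_v=\eta_{i_v}\xi_v$, where the finitely many coins $\xi_v$ are independent of each other and of $\eta$. The indices $i_v$ may repeat. Then $(\eta,Z)$ is downward FKG.*

*Proof.* Each $\eta_i$ is itself a probe with bias one, so it suffices to treat $Z$. Let $\mu$ be the law of $\eta$, and let $\mu_T$ be its law given $\eta_T=0$.

We first show that reweighting $\mu$ by

$$1-d\eta_i=(1-d)+d\,\mathbf 1\{\eta_i=0\},\qquad d\in[0,1],$$

preserves the downward FKG property. Given $\eta_T=0$, the reweighted law is a mixture $w\mu_T+(1-w)\mu_{T\cup\{i\}}$. Under this mixture, the covariance of increasing functions $f,g$ is

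$$w\,\mathrm{Cov}_{\mu_T}(f,g)+(1-w)\,\mathrm{Cov}_{\mu_{T\cup\{i\}}}(f,g)+w(1-w)\,\Delta_f\Delta_g,$$

where $\Delta_f=\mu_T(f)-\mu_{T\cup\{i\}}(f)$. Association of $\mu_T$ gives $\Delta_f,\Delta_g\ge0$. All three terms are thus nonnegative.

Now condition on $Z_J=0$. The law of $\eta$ becomes $\mu$ reweighted by $\prod_{v\in J}(1-d_v\eta_{i_v})$, where $d_v=\mathbb E\xi_v$. By the previous step, this law is associated. The coins outside $J$ remain independent of each other and of $\eta$.

A union of independent associated families is associated, and so are increasing functions of an associated family [18]. Hence the remaining $Z_v$ are associated. ∎

**Lemma 3 (Sequential thinning).** *Let $Z_1,Z_2,\dots$ be binary, with $\hat p_j:=\mathbb P(Z_j=1\mid Z_1,\dots,Z_{j-1})\ge\sigma_j$ almost surely. Accept each success $Z_j=1$ with probability $\sigma_j/\hat p_j$, using fresh randomness. The acceptance indicators are independent $\mathrm{Bernoulli}(\sigma_j)$ variables.*

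*Proof.* Given all earlier outcomes and acceptance decisions, the probability of acceptance at step $j$ is $\sigma_j$. ∎

A *staircase* is a sequence $0=D^0\le D^1\le\dots\le D^m=\mathbf 1$ in $[0,1]^n$ in which step $v$ changes only one coordinate $k_v$. Steps of length zero are allowed. For a function $H$ on the cube, the *gain* of step $v$ is $g_v=H(D^v)-H(D^{v-1})$.

**Lemma 4 (Splitting).** *Let $H:[0,1]^n\to\mathbb R$ be continuous, with $H(0)=0$. Let $x\in\mathbb R^n$ satisfy $x(S)\le H(\mathbf 1_S)$ for all $S$. Then some staircase with at most $2n-1$ steps satisfies*

$$\sum_{v:\,k_v=k}g_v\ge x_k\qquad\text{for every }k.$$

*Proof.* We use induction on $n$. For $n=1$, one step suffices.

For $n\ge2$, let $s$ be the largest number in $[0,1]$ such that

$$H(\mathbf 1_T+se_n)-H(se_n)\ge x(T)\qquad\text{for all }T\subseteq\{1,\dots,n-1\}.\tag{4}$$

It exists because these inequalities define a closed set containing $0$. The first step raises coordinate $n$ to $s$ and gains $g=H(se_n)$.

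If $s=1$, then $g\ge x_n$. By (4), the induction hypothesis applies to $D\mapsto H(D+e_n)-g$ on the other coordinates, and we are done.

If $s<1$, maximality and continuity give a nonempty $T$ for which (4) is an equality. By (4), the induction hypothesis applies to $D\mapsto H(D+se_n)-g$ on the coordinates in $T$. This meets their demands and ends at $\mathbf 1_T+se_n$, where $H$ equals $g+x(T)$.

It remains to treat $U=\{1,\dots,n\}\setminus T$. The remaining demands are $x'_n=x_n-g$ and $x'_k=x_k$ for $k\ne n$. Starting from $\mathbf 1_T+se_n$, raise the coordinates of a set $W\subseteq U$ to one. If $n\notin W$, then by (4) the increase in $H$ is

$$H(\mathbf 1_{T\cup W}+se_n)-g-x(T)\ge x(W)=x'(W).$$

If $n\in W$, then by hypothesis the increase is

$$H(\mathbf 1_{T\cup W})-g-x(T)\ge x(W)-g=x'(W).$$

After rescaling $[s,1]$ to $[0,1]$ in coordinate $n$, the induction hypothesis therefore applies on $U$. The total number of steps is at most $1+(2|T|-1)+(2|U|-1)=2n-1$. ∎

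A staircase defines probes $(k_v,d_v)$ through $1-D^v_{k_v}=(1-d_v)(1-D^{v-1}_{k_v})$. If the available set is $A$, the first $v$ probes all fail with probability

$$\prod_{k\in A}(1-D^v_k).\tag{5}$$

### B. Proof of Theorem 1

If $Y\le\eta$, then $\eta_T=0$ implies $Y_T=0$. This gives (2).

Conversely, set $x_i=-\ln(1-\rho_i)$ and

$$H(D)=-\ln\mathbb E\prod_i(1-D_i\eta_i).$$

This function is finite and continuous. Condition (2) says that $x(T)\le H(\mathbf 1_T)$ for all $T$. Take the staircase of Lemma 4, and let $Z_1,\dots,Z_m$ be the outcomes of its probes. By Lemmas 1 and 2, and by (5),

$$\mathbb P(Z_v=0\mid Z_1,\dots,Z_{v-1})\le\mathbb P(Z_v=0\mid Z_1=\dots=Z_{v-1}=0)=e^{-g_v}.$$

Choose $y_v\in[0,g_v]$ with $\sum_{v:k_v=i}y_v=x_i$ for each $i$. Apply Lemma 3 with $\sigma_v=1-e^{-y_v}$, and let $Y_i$ indicate that some probe of $i$ is accepted. The $Y_i$ are independent, $Y_i\le\eta_i$, and $\mathbb P(Y_i=0)=e^{-x_i}$. ∎

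### C. Proof of Theorem 2

*1) Parts (i) and (ii).* Let $O_S$ be the event that $S$ is absent throughout rounds $1,\dots,n$. Association conditionally on $O_{S\cap T}$ gives

$$\mathbb P(O_{S\cup T})\,\mathbb P(O_{S\cap T})\ge\mathbb P(O_S)\,\mathbb P(O_T).$$

By (1), $h$ is submodular. Monotonicity and $h(\emptyset)=0$ are immediate.

If $x$ is achieved, no member of $S$ is selected in these rounds on $O_S$. Hence $e^{-nx(S)}\ge\mathbb P(O_S)$ for all $n$, and (1) gives $x(S)\le h(S)$.

*2) Additional notation.* For $D\in[0,1]^N$, let $W_D$ be the diagonal matrix with entries $\prod_{k\in A}(1-D_k)$, indexed by the states $A$. Define

$$H(D):=-\ln r(PW_D).\tag{6}$$

Since $r(PW_D)\ge P(\emptyset,\emptyset)>0$, the function $H$ is finite and continuous. It is nondecreasing, with $H(0)=0$ and $H(\mathbf 1_S)=h(S)$.

Consider a list of probes that all fail in state $A$ with probability $\prod_{k\in A}(1-D_k)$. Apply it in every round $t\in\mathbb Z$, with fresh coins. Let $\bar u_n(D)$ be the probability that all probes fail in rounds $1,\dots,n$. Let $u_n(D)$ be the same probability given $A_0=\emptyset$, with $u_0=1$.

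**Lemma 5 (Recovery from a total outage).** *For all $n\ge0$,*

$$u_n(D)\le e^{c-nH(D)}\qquad\text{and}\qquad u_{n+1}(D)\ge e^{-H(D)}u_n(D).$$

*Proof.* We have $\bar u_n=\pi(PW_D)^n\mathbf 1$, and $\pi$ is positive. Hence $\bar u_n^{1/n}\to e^{-H(D)}$. Association and stationarity give $\bar u_{jn}\ge\bar u_n^{\,j}$, so $\bar u_n\le e^{-nH(D)}$. Moreover,

$$\pi(\emptyset)u_n\le\bar u_n\le u_n,$$

where the second inequality follows from Lemmas 1 and 2. This proves the first claim and shows that $u_n^{1/n}\to e^{-H(D)}$.

The ratio $u_{n+1}/u_n$ is the probability that all probes fail in round $n+1$, given $A_0=\emptyset$ and failure in rounds $1,\dots,n$. For $n\ge1$, add the condition $A_1=\emptyset$. By the Markov property, the probability becomes $u_n/u_{n-1}$. By Lemma 1, it has not decreased.

The ratios are thus nonincreasing. Their limit must be $e^{-H(D)}$, which proves the second claim. ∎

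*3) Core of the proof of (iii).* Apply Lemma 4 to the function (6) and the demand $x+\delta\mathbf 1$. This gives $m\le2N-1$ probes. Every client has at least one probe, so none has more than $N$.

Set $L=\lceil Nc/\delta\rceil$, and examine the outcomes in the order of Algorithm 1. The outcomes $Z_{t',v'}$ examined before $Z_{t,v}$ satisfy

- $t'\le t+(m-1)L$ if $v'<v$;
- $t'<t$ if $v'=v$;
- $t'<t-L$ if $v'>v$.

Fix any values of these outcomes that have positive probability. Let $f$ be the conditional probability that $Z_{t,v}=0$. Put $n=mL$, and let $G$ be the event that probes $1,\dots,v-1$ fail in all rounds $1,\dots,n$.

*Step 1.* We claim that, for every $l=1,\dots,L$,

$$f\le\mathbb P\big(Z_{l,v}=0\ \big|\ A_0=\emptyset,\ G,\ Z_{1,v}=\dots=Z_{l-1,v}=0\big).\tag{7}$$

By Lemmas 1 and 2, the failure probability can only increase if we replace every examined outcome by zero and also impose that:

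- $A_{t-l}=\emptyset$;
- probes $1,\dots,v-1$ fail in rounds $t-l+1,\dots,t-l+n$;
- probe $v$ fails in rounds $t-l+1,\dots,t-1$.

These conditions cover every examined outcome from a round after $t-l$. By the Markov property, the other examined outcomes are irrelevant once $A_{t-l}$ is given. Shifting time by $t-l$ gives (7).

*Step 2.* Multiplying (7) over $l$ gives

$$\begin{aligned}
f^L&\le\mathbb P(Z_{1,v}=\dots=Z_{L,v}=0\mid A_0=\emptyset,\ G)\\
&\overset{(a)}\le\frac{u_L(D^v)\,u_{n-L}(D^{v-1})}{u_n(D^{v-1})}\\
&\overset{(b)}\le e^{c-LH(D^v)}\,e^{LH(D^{v-1})}=e^{c-Lg_v}.
\end{aligned}$$

In (a), we use the Markov property at round $L$. By Lemma 1, the state $A_L=\emptyset$ maximizes the probability of the later failures. In (b), we use both parts of Lemma 5.

*Step 3.* We have shown that $f\le\exp(-(g_v-c/L)_+)$ after every history. For each client,

$$\sum_{v:\,k_v=k}(g_v-c/L)_+\ge x_k+\delta-Nc/L\ge x_k.$$

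Choose $y_v\in[0,(g_v-c/L)_+]$ with $\sum_{v:k_v=k}y_v=x_k$, and set $\sigma_v=1-e^{-y_v}$. By Lemma 3, all acceptances in Algorithm 1 are independent.

The events $\{k\in C_t\}$ depend on disjoint sets of acceptances. They are therefore independent, with probabilities $1-e^{-x_k}$. The delay is $(m-1)L\le2(N-1)L$.

Finally, $h(S)>0$ for nonempty $S$. For any $x\in\mathcal X(h)$ and $\varepsilon\in(0,1)$, the vector $(1-\varepsilon)x$ thus satisfies the hypothesis of (iii). This proves the closure statement. ∎

### D. Proof of Theorem 3

*1) Part (i).* The law $P(\emptyset,\cdot)$ is downward FKG, and it gives probability $e^{-h_1(S)}$ to the absence of $S$. By Theorem 1, it dominates the desired product law $\theta$. By Lemma 1, every row $P(A,\cdot)$ dominates $P(\emptyset,\cdot)$.

Strassen's theorem [9] then gives, for each state $A$, a coupling of $A'\sim P(A,\cdot)$ and $C\sim\theta$ with $C\subseteq A'$. In round $t$, use the coupling for $A=A_{t-1}$ and draw $C_t$ conditionally on $A'=A_t$. Given the entire past, $C_t$ has law $\theta$.

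*2) Part (ii).* Give client $k$ one probe of bias $d_k$, and take $L=0$. Define

$$\beta_k(d):=\lim_{n\to\infty}\mathbb P\big(k\in A_0\ \big|\ Z_{t,j}=0\text{ for all }j\text{ and }-n\le t<0,\ \ Z_{0,j}=0\text{ for }j<k\big).$$

By Lemmas 1 and 2, this is a nonincreasing limit. By the same lemmas, $\hat p\ge d_k\beta_k(d)$ whenever Algorithm 1 examines the probe of client $k$. Lemma 3 shows that

$$y_k(d):=-\ln\big(1-d_k\beta_k(d)\big)$$

is achievable without delay. The chain rule gives

$$\prod_k\big(1-d_k\beta_k(d)\big)=\lim_{n\to\infty}\frac{\bar u_{n+1}(d)}{\bar u_n(d)}=e^{-H(d)}.$$

Therefore

$$\sum_k y_k(d)=H(d).\tag{8}$$

Taking $d=\mathbf 1_S$ proves (ii).

*3) Part (iii).* Failure of a probe with a larger bias is equivalent in law to failure of the original probe and of an additional one. By Lemmas 1 and 2, $\beta_k(d)$ is therefore nonincreasing in $d$.

With $\rho_k=1-e^{-x_k}$, define

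$$\Phi_k(d)=\begin{cases}1,&\beta_k(d)\le\rho_k,\\ \rho_k/\beta_k(d),&\text{otherwise.}\end{cases}$$

The map $\Phi$ is order-preserving on $[0,1]^N$, so it has a fixed point $d$ by Tarski's theorem [20]. At this point, $d_k\beta_k(d)=\min\{\rho_k,\beta_k(d)\}$. Hence $y=y(d)$ satisfies $y\le x$.

Let $S=\{k:d_k=1\}$. Outside $S$ we have $y_k=x_k$. By (8) and monotonicity of $H$, we also have $y(\mathcal K)\ge h(S)$. Consequently,

$$V(x)\le h(S)+x(\mathcal K\setminus S)\le2y(\mathcal K).$$

*4) Part (iv).* We use the nested states $\{1,\dots,j\}$, labeled by $j=0,\dots,N$. Set

$$s(0)=0,\qquad s(j)=\frac N{N+1-j},\qquad b_j=\frac1{s(j)-s(j-1)}\quad(1\le j\le N).$$

Let $b_{N+1}=0$ and $\zeta=1/(4\max_jb_j)$. For a small $a\in(0,1/2]$, define

$$P(0,1)=a,\qquad P(j,j-1)=\zeta b_j,\qquad P(j,j+1)=\zeta b_{j+1}\quad(j\ge1).$$

The remaining mass, at least $1/2$ in each row, is on the diagonal. All $2\times2$ minors of this tridiagonal matrix are nonnegative. The path probabilities thus satisfy the lattice condition, and Assumption 2 holds. Also, $Ps(j)=s(j)$ for $1\le j<N$, and $Ps(N)<s(N)$.

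*Step 1: the region with delay.* Let $S\neq\emptyset$ and $k=\min S$. The matrix $P_S$ acts on the states $0,\dots,k-1$. At $a=0$, its spectral radius is the simple eigenvalue $1$. The left eigenvector is the point mass at $0$, and the right eigenvector is $1-s(\cdot)/s(k)$.

The derivative of this eigenvalue in $a$ is therefore $-1/s(k)$. As $a\to0$,

$$h(S)=\frac{a(N+1-k)}N+o(a)\ge\frac{a|S|}N+o(a).$$

Fix $\gamma\in(0,1)$ and let $x_k=(1-\gamma)a/N$ for all $k$. For small $a$, this demand lies in $\mathcal X(h)$. Hence $V(x)=(1-\gamma)a$.

*Step 2: a constraint without delay.* Suppose that $y\le x$ is achieved without delay. Put $\theta_0=e^{-y(\mathcal K)}\ge e^{-a}$ and $\varphi=s^{1-\gamma}$.

Strict concavity gives $P\varphi(j)<\varphi(j)$ for $j\ge1$, and these rows of $P$ do not depend on $a$. Moreover, $P\varphi(0)=a$. Thus, for small $a$,

$$P\varphi\le\theta_0\varphi+a.$$

Let $E_t=\{C_1=\dots=C_t=\emptyset\}$ and $m_t=\mathbb E[\varphi(A_t)\mid E_t]$. Because the rule has no delay, the Markov property gives

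$$\mathbb E[\varphi(A_{t+1})\mid E_t]\le\theta_0m_t+a.$$

The cohort $C_{t+1}$ is independent of $E_t$. It is empty with probability $\theta_0$. It equals $\{k\}$ with probability $\theta_0(e^{y_k}-1)\ge e^{-a}y_k$, and in that case the state is at least $k$. Hence

$$\mathbb E[\varphi(A_{t+1})\mid E_t]\ge\theta_0m_{t+1}+e^{-a}\sum_ky_k\varphi(k).$$

Combine the two inequalities and average over $t$. Since $m_t$ is bounded, $\sum_ky_k\varphi(k)\le ae^a$. As $s\le N^\gamma\varphi$,

$$\sum_ky_ks(k)\le ae^aN^\gamma.$$

*Step 3: the ratio.* We have $1\le s(k)/e+(1-s(k)/e)_+$ and $y_k\le a/N$. Comparing a monotone Riemann sum with its integral gives

$$\frac{y(\mathcal K)}a\le\frac{e^aN^\gamma}e+\int_{1/e}^1\Big(1-\frac1{eu}\Big)du+\frac1N=\frac{e^aN^\gamma}e+1-\frac2e+\frac1N.$$

Choose $N$ large, then $\gamma$ small, and then $a$ small. The ratio $y(\mathcal K)/V(x)$ is then at most $1-1/e+\varepsilon$. ∎

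### E. Proof of Theorem 4

For any feasible $x$ and any $S$,

$$d_{TV}(\alpha,x/R)=\sum_k(\alpha_k-x_k/R)_+\ge\alpha(S)-\frac{x(S)}R\ge\alpha(S)-\frac{h(S)}R.\tag{9}$$

For the converse, we use two standard facts about polymatroids [19, Ch. 44]. First,

$$\max\{y(\mathcal K):y\in\mathcal X(h),\ y\le R\alpha\}=\min_S\{h(S)+R\alpha(\mathcal K\setminus S)\}.$$

Second, every point of $\mathcal X(h)$ lies below a point of $\mathcal X(h)$ with total $h(\mathcal K)$.

Take a maximizer $y$. Since $y(\mathcal K)\le R\le h(\mathcal K)$, it can be increased within $\mathcal X(h)$ to a vector $x$ with total $R$. Then

$$d_{TV}(\alpha,x/R)\le1-\frac{y(\mathcal K)}R=\max_S\Big\{\alpha(S)-\frac{h(S)}R\Big\},$$

which proves (3).

The function $f_R=R\alpha-h$ is supermodular. Its maximizers are thus closed under union, and a largest one, $S_R$, exists. For $R<R'$,

$$f_{R'}(S_R\cup S_{R'})-f_{R'}(S_{R'})\ge f_{R'}(S_R)-f_{R'}(S_R\cap S_{R'})\ge f_R(S_R)-f_R(S_R\cap S_{R'})\ge0.$$

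Hence $S_R\cup S_{R'}$ maximizes $f_{R'}$, and $S_R\subseteq S_{R'}$.

Finally, a minimizer $x$ makes both inequalities in (9) tight for $S=S_R$. Equality in the first gives $x_k\ge R\alpha_k$ outside $S_R$. Equality in the second gives $x(S_R)=h(S_R)$. ∎
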